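\documentclass[journal,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}\,}

\newtheorem{remm}{Remark}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of the SPICE--Lasso Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rojas, Katselis and Hjalmarsson showed that the SPICE estimator is a LAD-Lasso when the noise variances are free, and a square-root Lasso when they are equal. We derive both results from one chain of inequalities, which uses only $2t \leq 1 + t^2$ and the triangle inequality. The weighted least squares lemma and the joint minimization of earlier proofs are not needed. The same chain shows that the limit of the SPICE iterations is optimal, a fact that the original proof takes from the literature. We also correct a scale factor in the original statements.
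\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a few sinusoids from noisy samples is a classical task in signal processing. Once the frequencies are placed on a grid, it becomes a sparse regression problem, which may be approached either by penalizing the amplitudes or by fitting a covariance model. The SPICE method of Stoica, Babu and Li~\cite{SBL} follows the second route.

Rojas, Katselis and Hjalmarsson~\cite{RKH} found that the two routes meet. Adapting an argument of Elfving~\cite{Elfving}, they identified SPICE with the LAD-Lasso~\cite{WLJ} and, for equal noise variances, with the square-root Lasso~\cite{BCW}; for the latter case see also~\cite{BS}. The shortest earlier proof known to us is that of Stoica, Zachariah and Li~\cite[Sec.~III]{SZL}. Related derivations appear in~\cite{MZS}, which allows singular covariances, and, for optimal designs, in~\cite[Thm.~3.1]{SP}. The proofs in \cite{RKH,SZL,MZS,SP} share one plan. They express the data fit term as the value of a weighted least squares problem, pass to a joint problem in amplitudes and powers, and reverse the order of minimization.

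This note dispenses with that plan. We bound the SPICE cost from both sides by quantities that the algorithm already computes, and observe that the two bounds meet at a Lasso solution and at the limit of the iterations. No auxiliary optimization problem is solved, and no outside result is used beyond elementary linear algebra and calculus.

Section~\ref{sec:problem} recalls the method, and Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:example} gives two examples that explain where our statements have to differ from those of~\cite{RKH}, and Section~\ref{sec:conclusions} closes the note. The Appendix shows that the limit referred to in the theorems always exists.

\emph{Notation:} $^T$ is the transpose and $^H$ the conjugate transpose. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the $\ell_1$, Euclidean and Frobenius norms. If a vector $\bm{c}$ is divided into blocks $c_k$, then $|c_k|$ is the Euclidean norm of the $k$-th block (its modulus, if it is a scalar), and $|\bm{c}|$ is the vector with entries $|c_k|$.

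\section{Problem Formulation and SPICE Method} \label{sec:problem}
The data are modeled as
\begin{equation} \label{eq:model}
\bm{y} = \sum_{k=1}^K \bm{a}_k s_k + \bm{\epsilon} \in \mathbb{C}^N,
\end{equation}
with known vectors $\bm{a}_k \neq \bm{0}$, unknown amplitudes $s_k$, and Gaussian noise of covariance $\diag(\sigma_1, \dots, \sigma_N)$. The analysis is deterministic and applies to every $\bm{y} \neq \bm{0}$. SPICE fits a covariance matrix
\begin{equation*}
\bm{R} = \sum_{k=1}^M p_k \bm{A}_k \bm{A}_k^H, \qquad p_k \geq 0,
\end{equation*}
in which $\bm{A}_k = \bm{a}_k$ for $k \leq K$. The other terms describe the noise:
\begin{itemize}
\item For \emph{different variances}, $M = K + N$, and $\bm{A}_{K+n} = \bm{a}_{K+n}$ is the $n$-th column of the identity matrix $\bm{I}$.
\item For \emph{equal variances}, $M = K + 1$ and $\bm{A}_{K+1} = \bm{I}$.
\end{itemize}
With $w_k := \|\bm{A}_k\|_F^2 / \|\bm{y}\|_2^2$, the fitting criterion is
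\begin{align}
f &:= \|\bm{R}^{-1/2} (\bm{y}\bm{y}^H - \bm{R})\|_F^2 \nonumber \\
  &= \|\bm{y}\|_2^2 \, \bm{y}^H \bm{R}^{-1} \bm{y} - 2\|\bm{y}\|_2^2 + \tr \bm{R} \nonumber \\
  &= \|\bm{y}\|_2^2 \Big( \bm{y}^H \bm{R}^{-1} \bm{y} + \sum_k w_k p_k - 2 \Big). \label{eq:f}
\end{align}
Starting from $p_k(0) > 0$, the SPICE iterations are
\begin{equation} \label{eq:SPICE}
p_k(i+1) = p_k(i) \frac{|\bm{A}_k^H \bm{R}^{-1}(i) \bm{y}|}{w_k^{1/2} \rho(i)},
\end{equation}
where $\bm{R}(i)$ is built from $\bm{p}(i)$, and the factor
\begin{equation*}
\rho(i) := \sum_k w_k^{1/2} p_k(i) |\bm{A}_k^H \bm{R}^{-1}(i) \bm{y}|
\end{equation*}
ensures that $\sum_k w_k p_k(i+1) = 1$.

\begin{remm} \label{rem:singular}
If $\bm{R}$ is singular, $\bm{R}^{-1}\bm{y}$ stands for any solution $\bm{u}$ of $\bm{R}\bm{u} = \bm{y}$, and $f := \infty$ if there is none. Neither $\bm{y}^H\bm{u}$ nor $p_k\bm{A}_k^H\bm{u}$ depends on the solution chosen, and \eqref{eq:f} is then the limit of the criterion at $\bm{R} + \varepsilon\bm{I}$ as $\varepsilon \downarrow 0$. The range of $\bm{R}$ is spanned by the columns of those $\bm{A}_k$ with $p_k > 0$, so $f$ is finite exactly when $\bm{y}$ is a combination of these columns.
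\end{remm}

\begin{remm} \label{rem:regular}
We call a run of \eqref{eq:SPICE} \emph{regular} if its limit has a nonsingular $\bm{R}$ and no iterate $p_k(i)$ is exactly zero (zeros in the limit are allowed). Nonsingularity is the standing assumption of~\cite[Remark~1]{RKH}. The second condition is not spelled out in the theorems of~\cite{RKH}, but Section~\ref{sec:example} shows that it cannot be omitted. Regularity is used only for the claims about the iterations, and not for those about the minimizers of $f$.
\end{remm}

\section{Analysis of SPICE} \label{sec:analysis}
One argument covers both noise models, so we give it first and specialize afterwards. Put $q_k := w_k p_k$ and $\bm{B}_k := w_k^{-1/2}\bm{A}_k$. Then $\bm{R} = \sum_k q_k \bm{B}_k \bm{B}_k^H$, and by \eqref{eq:f} we have to minimize
\begin{equation*}
g(\bm{q}) := \bm{y}^H \bm{R}^{-1} \bm{y} + \sum_k q_k, \qquad \bm{q} \geq \bm{0}.
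\end{equation*}
Call $\bm{c} = (c_1, \dots, c_M)$ \emph{feasible} if $\sum_k \bm{B}_k c_k = \bm{y}$. All the $c_k$ are scalars, except that $c_{K+1} \in \mathbb{C}^N$ for equal variances. The Lasso problems will turn out to be
\begin{equation} \label{eq:l1}
\ell := \min_{\bm{c} \text{ feasible}} L(\bm{c}), \qquad L(\bm{c}) := \sum_k |c_k|.
\end{equation}
This minimum is attained and positive, because $L$ is a norm and the feasible set is a nonempty affine space that avoids $\bm{0}$.

Given $\bm{q}$ with $g(\bm{q}) < \infty$, let
\begin{equation*}
z_k := \bm{B}_k^H \bm{R}^{-1} \bm{y}, \qquad \hat{c}_k := q_k z_k.
\end{equation*}
The vector $\hat{\bm{c}}$ is feasible, since $\sum_k \bm{B}_k \hat{c}_k = \bm{R}\bm{R}^{-1}\bm{y}$. For every feasible $\bm{c}$, substituting $\bm{y}^H = \sum_k c_k^H \bm{B}_k^H$ gives $\bm{y}^H \bm{R}^{-1} \bm{y} = \sum_k c_k^H z_k$. Using this once for $\hat{\bm{c}}$ and once for $\bm{c}$, we obtain
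\begin{equation} \label{eq:chain}
\boxed{\begin{aligned}
\ell + L(\hat{\bm{c}}) \leq 2L(\hat{\bm{c}}) &\leq \sum_k q_k (1 + |z_k|^2) \\
&= g(\bm{q}) \leq \sum_k q_k + \sum_k |c_k| |z_k|.
\end{aligned}}
\end{equation}
The second inequality is $2t \leq 1 + t^2$, so it is an equality exactly when $|z_k| = 1$ for all $k$ with $q_k > 0$, that is, when $\bm{q} = |\hat{\bm{c}}|$. The proof consists of reading \eqref{eq:chain} three times.

\emph{1) From the Lasso to SPICE.} By \eqref{eq:chain}, $g \geq 2\ell$ everywhere. Let $\bm{c}$ solve \eqref{eq:l1}, and take $\bm{q} = |\bm{c}|$; then $g(\bm{q}) < \infty$ by Remark~\ref{rem:singular}. The right end of \eqref{eq:chain} is now $\ell + L(\hat{\bm{c}})$, which is also its left end. Equality therefore holds throughout, so $g(\bm{q}) = 2\ell$ and $\bm{q}$ minimizes $g$.

\emph{2) From SPICE to the Lasso.} Let $\bm{q}$ be any minimizer of $g$. Since $g(\bm{q}) = 2\ell$, the first two inequalities in \eqref{eq:chain} are equalities. Hence $\hat{\bm{c}}$ solves \eqref{eq:l1} and $\bm{q} = |\hat{\bm{c}}|$.

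\emph{3) The limit of the iterations.} Let $\bm{p}^\infty$ be the limit of a regular run. By continuity $\rho(i) \to \rho$, and $\rho > 0$ because $\bm{y} \neq \bm{0}$. Take $q_k = \rho w_k p_k^\infty$. For this $\bm{q}$, \eqref{eq:SPICE} says that
\begin{equation*}
p_k(i+1)/p_k(i) \to |z_k|.
\end{equation*}
The ratios of a convergent positive sequence cannot tend to a number above $1$, and they tend to $1$ if the sequence has a positive limit. Thus $|z_k| \leq 1$ for all $k$, and $\bm{q} = |\hat{\bm{c}}|$. If $\bm{c}$ solves \eqref{eq:l1}, the right end of \eqref{eq:chain} is then at most $L(\hat{\bm{c}}) + \ell$, so equality again holds throughout. Hence $\hat{\bm{c}}$ solves \eqref{eq:l1}, and $\rho = \sum_k q_k = \ell$.

Consider now the vectors $\bm{p}$ given by
\begin{equation} \label{eq:change}
p_k = \frac{|c_k|}{w_k L(\bm{c})}, \qquad \bm{c} \text{ a solution of } \eqref{eq:l1}.
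\end{equation}
Steps 1 and 2 show that the minimizers of $f$ are exactly the vectors $\ell\bm{p}$. Step 3 shows that the limit of a regular run is one of the vectors $\bm{p}$. It remains to write \eqref{eq:l1} and \eqref{eq:change} in regression form, for which we set
\begin{gather*}
\tilde{\bm{c}} := [c_1 \; \cdots \; c_K]^T, \qquad \bm{\Phi} := [\bm{B}_1 \; \cdots \; \bm{B}_K], \\
\bm{e} := (\bm{y} - \bm{\Phi}\tilde{\bm{c}}) / \|\bm{y}\|_2.
\end{gather*}
The columns of $\bm{\Phi}$ are the regressors $\bm{a}_k$, rescaled to have length $\|\bm{y}\|_2$.

\subsection{Different variances}
Here $[\bm{B}_{K+1} \; \cdots \; \bm{B}_{K+N}] = \|\bm{y}\|_2 \bm{I}$, so feasibility means that $c_{K+n} = e_n$ for $n = 1, \dots, N$. Problem \eqref{eq:l1} is therefore the LAD-Lasso
\begin{equation} \label{eq:lad}
\ell = \min_{\tilde{\bm{c}}} \; \frac{\|\bm{y} - \bm{\Phi}\tilde{\bm{c}}\|_1}{\|\bm{y}\|_2} + \|\tilde{\bm{c}}\|_1,
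\end{equation}
and we have proved the first theorem.

\begin{thm} \label{thm:1}
For different variances, the limit of every regular run of SPICE is given by
\begin{equation*}
p_k = \frac{\|\bm{y}\|_2^2 \, |c_k|}{\|\bm{a}_k\|_2^2 \, (\|\tilde{\bm{c}}\|_1 + \|\bm{e}\|_1)}, \quad k = 1, \dots, K+N,
\end{equation*}
where $\tilde{\bm{c}}$ is a solution of \eqref{eq:lad} and $c_{K+n} = e_n$. As $\tilde{\bm{c}}$ ranges over all solutions of \eqref{eq:lad}, the vector $\ell\bm{p}$ ranges over all minimizers of $f$.
\end{thm}

\subsection{Equal variances}
Now $\bm{B}_{K+1} = \|\bm{y}\|_2 \bm{I}/\sqrt{N}$, so feasibility means that $c_{K+1} = \sqrt{N}\bm{e}$. Problem \eqref{eq:l1} becomes the square-root Lasso
\begin{equation} \label{eq:sqrt}
\ell = \min_{\tilde{\bm{c}}} \; \sqrt{N} \, \frac{\|\bm{y} - \bm{\Phi}\tilde{\bm{c}}\|_2}{\|\bm{y}\|_2} + \|\tilde{\bm{c}}\|_1,
\end{equation}
which gives the second theorem.

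\begin{thm} \label{thm:2}
For equal variances, the limit of every regular run of SPICE is given by
\begin{align*}
p_k &= \frac{\|\bm{y}\|_2^2 \, |c_k|}{\|\bm{a}_k\|_2^2 \, (\|\tilde{\bm{c}}\|_1 + \sqrt{N}\|\bm{e}\|_2)}, \quad k = 1, \dots, K, \\
p_{K+1} &= \frac{\|\bm{y}\|_2^2 \, \|\bm{e}\|_2}{\sqrt{N} \, (\|\tilde{\bm{c}}\|_1 + \sqrt{N}\|\bm{e}\|_2)},
\end{align*}
where $\tilde{\bm{c}}$ is a solution of \eqref{eq:sqrt}. As $\tilde{\bm{c}}$ ranges over all solutions of \eqref{eq:sqrt}, the vector $\ell\bm{p}$ ranges over all minimizers of $f$.
\end{thm}

We add some comments on the statements and on the proof.

\begin{remm} \label{rem:scale}
These are Theorems~1 and~2 of~\cite{RKH}, with one factor corrected. In~\cite{RKH} the residual $\bm{y} - \bm{\Phi}\tilde{\bm{c}}$ appears in place of $\bm{e}$, because the factor $\|\bm{y}\|_2$ in the rescaled noise columns is dropped when the constraint is eliminated. The formulas coincide when $\|\bm{y}\|_2 = 1$. Otherwise the uncorrected ones can fail, as Section~\ref{sec:example} shows. After rescaling the variables, \eqref{eq:lad} and \eqref{eq:sqrt} agree with \cite[eq.~(15)]{SZL} and \cite[eq.~(11)]{ZS}.
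\end{remm}

\begin{remm}
The proofs in \cite{RKH,SZL,MZS,SP} rest on versions of the identity
\begin{equation*}
\bm{y}^H \bm{R}^{-1} \bm{y} = \min_{\bm{c} \text{ feasible}} \sum_k |c_k|^2 / q_k.
\end{equation*}
This is Lemma~3 of~\cite{SZL}; it is proved with Lagrange multipliers in~\cite{RKH} and with the matrix inversion lemma in~\cite{SP}. We neither use nor reprove it, since we only need $\hat{\bm{c}}$ to be feasible. Steps 1 and 2 never divide by $q_k$, so the zeros of a sparse solution need no special treatment. They also work with $f$ itself, which removes the rescaling lemmas invoked in \cite{RKH,SZL}. Finally, Step 3 replaces the appeal in \cite{RKH,SZL} to the global convergence of SPICE.
\end{remm}

\begin{remm}
The individual ingredients are not new. The substitutions $\bm{q} \mapsto \hat{\bm{c}}$ and $\bm{c} \mapsto |\bm{c}|$ occur in \cite{RKH,SZL,SP}, and $2t \leq 1 + t^2$ underlies the minimization over the powers in~\cite{SZL}. The last inequality in \eqref{eq:chain} is the usual weak duality estimate for $\ell_1$ minimization. The ratio argument in Step 3 is standard for multiplicative algorithms, such as those of \cite{Lawson,Yu}. What this note adds is the observation that these estimates form a chain whose ends meet, which makes the least squares identity unnecessary.
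\end{remm}

\begin{remm}
If $\sum_k q_k = 1$, then $\min_{t > 0} g(t\bm{q}) = 2(\bm{y}^H\bm{R}^{-1}\bm{y})^{1/2}$, where $\bm{R}$ is built from $\bm{q}$. The vectors \eqref{eq:change} are therefore exactly the minimizers of $\bm{y}^H\bm{R}^{-1}\bm{y}$ subject to $\sum_k w_k p_k = 1$, which is the problem from which~\cite{RKH} starts. All the arguments above apply unchanged to real data.
\end{remm}

\section{Examples} \label{sec:example}
Both examples have $K = 1$ and can be checked by hand. We write $\bm{\Phi}\tilde{\bm{c}} = s\bm{a}_1$. Since the data are real, discarding a nonzero imaginary part of $s$ lowers each cost below, so $s$ may be taken real.

The first example concerns the factor in Remark~\ref{rem:scale}. Let $\bm{a}_1 = [1 \;\; 1]^T$ and $\bm{y} = [0.4 \;\; 0.3]^T$, so that $\|\bm{y}\|_2 = 1/2$. The costs in \eqref{eq:lad} and \eqref{eq:sqrt} are $2\sqrt{2}|s| + 2r(s)$, with
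\begin{equation*}
r(s) = \|\bm{y} - s\bm{a}_1\|_1 \quad \text{and} \quad r(s) = \sqrt{2}\|\bm{y} - s\bm{a}_1\|_2,
\end{equation*}
respectively. Both are smaller at $s = 0.3$ than at $s = 0$, so every minimizer of $f$ has $p_1 > 0$. Without the factor $1/\|\bm{y}\|_2$ the costs would be $2\sqrt{2}|s| + r(s)$. As $|r(s) - r(0)| \leq 2|s|$, their only minimizer is $s = 0$, which would wrongly give $p_1 = 0$.

The second example concerns Remark~\ref{rem:regular}. Consider different variances, with
\begin{equation*}
\bm{a}_1 = [1 \;\; 1 \;\; 1 \;\; 1 \;\; 1]^T, \qquad \bm{y} = [1 \;\; 1 \;\; 1 \;\; 1 \;\; {-4}]^T,
\end{equation*}
and $p_k(0) = 1$ for all $k$. Since $\bm{a}_1^H\bm{y} = 0$, we have $\bm{R}^{-1}(0)\bm{y} = \bm{y}$ and hence $p_1(1) = 0$. From then on the iterations stay at a nonsingular $\bm{R}$ proportional to $\diag(1,1,1,1,4)$. However, the cost in \eqref{eq:lad} is proportional to $\sqrt{5}|s| + 4|1-s| + |4+s|$, which equals $8$ at $s = 0$ and $5 + \sqrt{5} < 8$ at $s = 1$. The limit is thus not optimal. The same obstruction is known for iteratively reweighted least squares~\cite[App.~A]{SV}.

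\section{Conclusion} \label{sec:conclusions}
Both Lasso descriptions of SPICE follow from the chain \eqref{eq:chain}. It identifies all minimizers of the covariance fitting criterion, including those with a singular covariance matrix, and it shows that the limit of a regular run is one of them up to scale. The argument does not depend on the sizes of the blocks $\bm{A}_k$, so it applies equally to any grouping of the regressors. We have not addressed the optimality of runs whose limit is singular, a case that is also excluded in~\cite{RKH}.

\appendix[Existence of the Limit]
The theorems of~\cite{RKH} presuppose that \eqref{eq:SPICE} has a limit. For completeness we show that this holds for every run, regular or not. We measure a relative entropy from an accumulation point, in the manner of Csisz\'ar and Tusn\'ady~\cite{CT}. A similar potential and the same bound on the logarithm are used in~\cite[Sec.~5]{SV} for a damped iteration.

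Let $q_k(0) := w_k p_k(0)$ and $\bm{q}(i+1) := |\hat{\bm{c}}(i)|$, where $\hat{\bm{c}}(i)$ and $z_k(i)$ are built from $\bm{q}(i)$. Each step is well defined by Remark~\ref{rem:singular}, because $\hat{\bm{c}}(i)$ is feasible. Write
\begin{align*}
t_k &:= |z_k(i)|, & m_i &:= \textstyle\sum_k q_k(i), \\
d_i &:= m_i - m_{i+1}, & \delta_i &:= \textstyle\sum_k q_k(i)(t_k - 1)^2,
\end{align*}
so that $q_k(i+1) = t_k q_k(i)$. Rescaling $\bm{q}$ does not change $\hat{\bm{c}}$, and hence $w_k p_k(i) = q_k(i)/m_i$ for $i \geq 1$. Since $m_i \geq \ell > 0$ for these $i$, it suffices to prove that $\bm{q}(i)$ converges.

For every feasible $\bm{c}$, \eqref{eq:chain} gives
\begin{equation} \label{eq:app1}
2m_{i+1} + \delta_i = g(\bm{q}(i)) \leq m_i + \sum_k |c_k| t_k.
\end{equation}
The choice $\bm{c} = \hat{\bm{c}}(i-1)$ yields $\delta_i \leq d_i$ for $i \geq 1$. Thus $m_i$ decreases to a limit $m$, and the bounded sequence $\hat{\bm{c}}(i)$ has a feasible accumulation point $\bm{c}^*$. Then $\bm{q}^* := |\bm{c}^*|$ is an accumulation point of $\bm{q}(i)$, and $\sum_k q_k^* = m$. The choice $\bm{c} = \bm{c}^*$ in \eqref{eq:app1} yields
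\begin{equation} \label{eq:app2}
\sum_k q_k^* (t_k - 1) \geq 2m_{i+1} - m_i - m \geq -d_i.
\end{equation}

Let $S := \{k : q_k^* > 0\}$. For $k \in S$, all $q_k(i)$ are positive, because a zero would persist. For $i \geq 1$ define
\begin{equation*}
V_i := 2(m_i - m) + \sum_k \Big[ q_k(i) - q_k^* - q_k^* \ln \frac{q_k(i)}{q_k^*} \Big],
\end{equation*}
omitting the logarithmic term when $k \notin S$. Each bracket is nonnegative, and tends to $0$ if and only if $q_k(i) \to q_k^*$. In particular, $\liminf_i V_i = 0$.

Choose $\eta > 0$ so small that $\eta \leq q_k^*/4$ for all $k \in S$, and that $V_i \leq \eta$ implies $q_k(i) \geq q_k^*/2$ for all $k \in S$. Whenever $V_i \leq \eta$, we have
\begin{equation*}
\sum_{k \in S} q_k^*(t_k - 1)^2 \leq 2\delta_i \leq 2d_i \leq V_i \leq \eta,
\end{equation*}
so $t_k \geq 1/2$ on $S$. The inequality $\ln t \geq (t-1) - (t-1)^2$, valid for $t \geq 1/2$, and \eqref{eq:app2} now give
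\begin{align*}
V_{i+1} - V_i &= -3d_i - \sum_{k \in S} q_k^* \ln t_k \\
&\leq -3d_i + d_i + 2d_i = 0.
\end{align*}
So $V_i$ is nonincreasing once it falls below $\eta$. Therefore $V_i \to 0$ and $\bm{q}(i) \to \bm{q}^*$, as required.

\begin{remm}
Because $\bm{c}^*$ is feasible, $\bm{y}$ lies in the range of $\lim_i \bm{R}(i)$. This range is spanned by some of the columns of the $\bm{A}_k$, and only finitely many proper subspaces arise in that way. Under \eqref{eq:model} with positive noise variances, the limit is thus nonsingular with probability one.
\end{remm}

\end{document}
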